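\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,times}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Testing Distribution Identity from a Short Summary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of the known distribution an identity tester has to keep. Onak (2009) showed that identity to a distribution on $n$ elements can be tested in $\tilde O(\sqrt n\cdot\poly(1/\eps))$ time, given random access to all $n$ probabilities. We allow this table to be replaced by an arbitrary randomized summary. We prove that with $t\sqrt n/\eps^2$ samples, the shortest summary has $\Theta(n/(t\log t)^2)$ bits, as long as $t$ exceeds a constant and the number of samples is at most $n^{1-\Omega(1)}$. In particular, for small constant $\eps$, a running time of $\tilde O(\sqrt n)$ requires a table of nearly linear size, and the least possible sum of running time and table size is $\tilde\Theta(n^{2/3})$.
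\end{abstract}

In identity testing, we receive samples from an unknown distribution $q$ on $[n]=\{1,\ldots,n\}$, and we compare $q$ to a known distribution $p$. Batu {\it et al.}\ \cite{BFFKRW} gave a tester with $\tilde O(\sqrt n\cdot\poly(1/\eps))$ samples, and the optimal number is $\Theta(\sqrt n/\eps^2)$ \cite{Pan,VV}. Their tester spends linear time reading $p$. Onak \cite{Onak} removed the linear term from the running time by looking up only a few of the values $p_i$. A linear term remains in the space, because the table of these values has to be stored. To see whether it can be removed as well, we split the work between two algorithms.
\begin{itemize}
\item The \emph{encoder} reads all of $p$ and writes a \emph{summary} of $s$ bits.
\item The \emph{tester} reads the summary and $m$ independent samples from $q$. It has no other access to $p$.
\end{itemize}
They know $n$, $m$, and $\eps$, and share a random string that is independent of $p$ and $q$.\footnote{After rounding $p$, Newman's argument \cite{New} replaces the shared string by $O(\log(nm))$ additional bits of summary.} For every fixed $p$ and $q$, we require that with probability at least $2/3$,
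\begin{itemize}
\item the tester accepts when $p=q$,
\item the tester rejects when $\|p-q\|_1\ge\eps$.
\end{itemize}
Let $s(n,m,\eps)$ be the least $s$ for which this is possible. Throughout the paper, $\log$ is binary and
$$t=\frac{m}{\sqrt n/\eps^2},\qquad N=\frac n{t^2}=\frac{n^2}{m^2\eps^4},\qquad R=\min\{t,\,n/m\}.$$

\begin{theorem}\label{thm:main}
There are absolute constants $\eps_0,t_0>0$ such that the following holds for $0<\eps\le\eps_0$ and $t\ge t_0$.
\begin{itemize}
\item[(a)] $s(n,m,\eps)=O\left(1+N/\log^2(2+R)\right)$.
\item[(b)] If $m\le n/\log^4t$, then $s(n,m,\eps)=\Omega\left(N/\log^2t\right)$.
\end{itemize}
Hence, for every fixed $\gamma>0$ and all large $n$, if $m\le n^{1-\gamma}$, then
$$s(n,m,\eps)=\Theta\left(\frac{n}{(t\log t)^2}\right).$$
\end{theorem}

The last claim follows because $m\le n^{1-\gamma}$ implies $t\le\sqrt n$ and $n/m\ge t^{2\gamma}$. We do not determine the exact order for every $m$ close to or above $n$.

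Fix a small constant $\eps$. By part~(b), a tester with Onak's running time needs $\tilde\Omega(n)$ bits about $p$, whatever data structure it uses. The minimum of $m+s$ is $\Theta((n/\log n)^{2/3})$. Section~\ref{sec:basic} gives a tester with $\tilde O(m)$ running time and $\tilde O(1+N)$ bits, so the minimum of running time plus summary size is $\tilde\Theta(n^{2/3})$. Up to logarithmic factors, this is the cost of comparing two \emph{unknown} distributions \cite{BFRSW,Val,CDVV}.

An upper bound of $\tilde O(1+N)$ bits is implicit in earlier work. When $N\ge m$, one can store $O(N)$ samples from $p$ and run a closeness tester for unequal sample sizes \cite{BV,DK}. For larger $m$, one can use the protocol of Andoni, Malkin, and Nosatzki \cite{AMN}, which is the closest work to ours. They consider two parties with $m$ samples each, and also prove that $\tilde\Omega(n^2/m^2)$ bits are needed for $\eps=1/2$, even with interaction. That bound does not apply to a party who knows $p$. Diakonikolas {\it et al.}\ \cite{DGKR} study the memory needed for the samples, and do not charge for $p$. What is new here is the lower bound against an encoder who knows $p$ exactly, with the right dependence on $\eps$, and a tester that gets below $N$ bits to match it.

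\section{The Basic Tester}\label{sec:basic}

We first combine standard tools into a tester with $O(1+N)$ bits. In this section and the next one, the tester draws $\Poi(m)$ samples, so the numbers of occurrences of different elements are independent Poisson variables. To return to the original model, we use mean $m/2$ and give up if more than $m$ samples are needed. This changes $t$, $N$, and $R$ by constant factors and adds at most $1/100$ to the error probability.

We use a one-sample form of the statistic of Chan {\it et al.}\ \cite{CDVV}.

\begin{lemma}\label{lem:stat}
There is a constant $C_0$ with the following property. Let $u$ and $v$ be nonnegative vectors, let $Y_i\sim\Poi(v_i)$ be independent, and let $Z=\|Y-u\|_2^2-\|Y\|_1$. Let $D\ge C_0(1+\|u\|_2)$. If $u=v$, then $Z\le D/10$ with probability at least $99/100$. If $\|u-v\|_2^2\ge D$, then $Z\ge9D/10$ with probability at least $99/100$.
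\end{lemma}

\begin{proof}
Let $\Delta=\|u-v\|_2^2$ and $\Delta'=\max\{\Delta,D\}$. We have $\E Z=\Delta$ and
$$\Var Z=\sum_i\left(2v_i^2+4v_i(u_i-v_i)^2\right)\le2\|v\|_2^2+4\|v\|_2\Delta.$$
Moreover, $\|v\|_2\le\|u\|_2+\sqrt\Delta\le2\Delta'/\sqrt{C_0}$. For large $C_0$, Chebyshev's inequality gives $|Z-\Delta|\le\Delta'/10$ with probability at least $99/100$.
\end{proof}

We also need two known sketches: one-bit random Fourier features \cite{RR,RL}, and signs of random projections \cite{Cha}.

\begin{lemma}\label{lem:sketch}
Suppose that the encoder holds a vector $u$, the tester holds a vector $y$, and both know $\eta,L,U>0$. A summary of $O(1+\eta^{-2})$ bits lets the tester estimate, with probability at least $99/100$,
\begin{itemize}
\item[(a)] $\exp(-\|u-y\|_2^2/L)$ up to $\eta$,
\item[(b)] $\langle u,y\rangle$ up to $\eta U\|y\|_2$, provided $\|u\|_2\le U$.
\end{itemize}
\end{lemma}

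\begin{proof}
For (a), let $g$ be a centered Gaussian vector with covariance $(2/L)I$, and let $\theta$ be uniform in $[0,2\pi]$. The encoder stores a random sign with mean $\cos(\langle g,u\rangle+\theta)$, and the tester multiplies it by $2\cos(\langle g,y\rangle+\theta)$. The product lies in $[-2,2]$, and its mean is $\E\cos\langle g,u-y\rangle=\exp(-\|u-y\|_2^2/L)$.

For (b), append a coordinate to $u$ that makes its norm $U$, and append a zero to $y$. For a standard Gaussian vector $g$, the encoder stores the sign of $\langle g,u\rangle$, and the tester multiplies it by $\sqrt{\pi/2}\cdot U\langle g,y\rangle$. The product has mean $\langle u,y\rangle$ and second moment $\pi U^2\|y\|_2^2/2$.

In both cases, we average $O(1+\eta^{-2})$ independent repetitions.
\end{proof}

Let $K=\lceil C_1N\rceil$ for a large constant $C_1$. We have $K\le n$ when $t$ is large. Partition $[n]$ into fixed intervals $I_1,\ldots,I_K$ of length at most $2n/K$. Algorithm~\ref{alg:basic} splits elements into copies as in \cite{DK}, except that all elements of an interval get the same number of copies.

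\begin{algorithm}[ht]
\caption{The basic tester}\label{alg:basic}
Encoder: store $k_j=1+\lfloor K\cdot p(I_j)\rfloor$ in unary, for each $j\in[K]$\;
Let $p'$ and $q'$ be $p$ and $q$ with each $i\in I_j$ split into $k_j$ equally likely copies\;
Let $u=mp'$, $D=m^2\eps^2/(4n)$, $L=2m+D$, and $\eta=D/(10L)$\;
Encoder: store the sketch of $u$ from Lemma~\ref{lem:sketch}(a)\;
Tester: send each sample to a random copy, and let $Y$ be the vector of counts\;
Tester: {\bf ACCEPT} iff the estimate of $\exp(-\|u-Y\|_2^2/L)$ exceeds $\exp(-(\|Y\|_1+D/2)/L)$\;
\end{algorithm}

\begin{lemma}\label{lem:basic}
If $\eps\le1$ and $t$ exceeds a large constant, then Algorithm~\ref{alg:basic} uses $O(1+N)$ bits and errs with probability at most $1/20$.
\end{lemma}

\begin{proof}
We have $\sum_jk_j\le2K$ and $D=m/(4\sqrt N)$, so Steps~1 and~4 store $O(1+N)$ bits. The new domain has at most $4n$ elements, and splitting preserves $\ell_1$-distance. Thus $\|p-q\|_1\ge\eps$ implies $\|u-mq'\|_2^2\ge D$. All probabilities in $p'$ are at most $1/K$, so $\|u\|_2\le m/\sqrt K\le4D/\sqrt{C_1}$. Since also $D\ge t^2/4$, Lemma~\ref{lem:stat} applies.

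With probability at least $97/100$, the conclusions of Lemmas~\ref{lem:stat} and~\ref{lem:sketch} hold and $\|Y\|_1\le2m$. Then $\|u-Y\|_2^2$ is on the correct side of $\|Y\|_1+D/2$ by a margin of $2D/5$. On $[0,L]$, the function $e^{-x/L}$ decreases at rate at least $1/(eL)$. As $2D/(5eL)>\eta$, Step~6 is correct.
\end{proof}

At the price of a logarithmic factor in the summary, this tester runs in $\tilde O(m)$ time. We store the $k_j$ in an array, and use the sketch of \cite{AMS,TZ} in Step~4. It is a random matrix $G$ with $O(\eta^{-2})$ rows and one nonzero entry $\pm1$ per column, given by four-wise independent hash functions, such that $\|Gx\|_2^2=(1\pm\eta)\|x\|_2^2$ with probability $99/100$ for each $x$. The summary holds the hash functions, $Gu$, and $\|Gu\|_2^2$, with $O(\log(nm))$ bits per number. The tester computes $\|GY-Gu\|_2^2$ by updating one coordinate per sample, and compares it to $\|Y\|_1+D/2$.

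\section{Our Improvement}

We now prove Theorem~\ref{thm:main}(a). By Lemma~\ref{lem:basic}, we may assume that $R$ exceeds any given constant. The definitions give
$$R^2/\eps^4\le N\le n/R^2\qquad\text{and}\qquad m\le n/R.$$
We separate heavy and light elements by a threshold, and the saving comes from two observations:
\begin{itemize}
\item There are $\Theta(\log R)$ usable thresholds, and only $O(1/\log R)$ of the mass of $p$ is near the best one.
\item This helps twice. There are fewer heavy elements to mark, and fewer collisions among the light ones.
\end{itemize}

Let $\ell$ be the number of powers of two in $[R^{1/3}/n,R^{2/3}/n]$, and let $w=4/\ell=\Theta(1/\log R)$. The sum of $\min\{\tau,p_i^2/\tau\}$ over all powers of two $\tau$ is at most $4p_i$. So for some power of two $\tau$ in this interval, the set $H=\{i:p_i>\tau\}$ satisfies
\begin{equation}\label{eq:tau}
|H|\le w/\tau\qquad\text{and}\qquad\sum_{i\notin H}p_i^2\le w\tau.
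\end{equation}
For a large constant $C_2$, we now set
$$B=\left\lceil\frac{1000w}\tau\right\rceil,\quad K=\lceil C_2w^2N\rceil,\quad\alpha=\frac KB,\quad U^2=100\alpha m^2w\tau,\quad D=\frac{\alpha m^2\eps^2}{25600n}=\frac{\alpha m}{25600\sqrt N}.$$
For large $R$, we have $w/\tau\ge1$, $K\le B=O(n/R^{1/3})$, $m\tau\le R^{-1/3}$, and
\begin{equation}\label{eq:alpha}
\alpha\ge C_2wN\tau/2000.
\end{equation}
The shared string provides a uniformly random function $h:[n]\to[B]$. We write $h(p)$ and $h(q)$ for the images of the two distributions. Step~3 of Algorithm~\ref{alg:main} stores a part of a Bloom filter \cite{Blo} for $H$. Hashing and subsampling the domain are also used in \cite{AMN,DGKR}.

\begin{algorithm}[ht]
\caption{A tester with $O(N/\log^2R)$ bits}\label{alg:main}
Encoder: store a threshold $\tau$ that satisfies (\ref{eq:tau})\;
Both: run Algorithm~\ref{alg:basic} on $h(p)$ and $h(q)$ with distance $\eps/4$, and {\bf REJECT} if it rejects\;
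Encoder: for each $j\in[K]$, store whether $j\in h(H)$\;
Let $A=\{i:h(i)\in[K]\setminus h(H)\}$, let $u=(mp_i)_{i\in A}$, and let $Y$ be the vector of sample counts on $A$\;
Encoder: store whether $\|u\|_2>U$; if not, store $\|u\|_2^2$ up to $D/10$, and the sketch of $u$ from Lemma~\ref{lem:sketch}(b) with $\eta=D/(20U\sqrt{200\alpha m})$\;
Tester: {\bf REJECT} if $\|u\|_2>U$ or $\|Y\|_2^2>200\alpha m$\;
Tester: {\bf ACCEPT} iff the estimate of $Z=\|Y\|_2^2-\|Y\|_1-2\langle u,Y\rangle+\|u\|_2^2$ is at most $D/2$\;
\end{algorithm}

\begin{lemma}
Algorithm~\ref{alg:main} uses $O(w^2N)$ bits and errs with probability at most $1/10$.
\end{lemma}

\begin{proof}
Step~2 works on a domain of size $O(n/R^{1/3})$, so Lemma~\ref{lem:basic} applies, and the step takes $O(1+N/R^{2/3})$ bits. Step~3 takes $K$ bits. In Step~5, $\eta^{-2}=O(Nwm\tau)=O(N/R^{1/3})$. Since $U^2/D=O(\sqrt N)$, the values $\tau$ and $\|u\|_2^2$ take $O(\log N)$ bits. All these amounts are $O(w^2N)$, because $N\ge R^2$.

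By (\ref{eq:alpha}), we have $D^2/U^2=\Omega(C_2)$ and $D=\Omega(w\tau m\sqrt N)=\Omega(w\tau n)=\Omega(wR^{1/3})$. Hence Lemma~\ref{lem:stat} applies with $v=(mq_i)_{i\in A}$ for every $h$ with $\|u\|_2\le U$. If Step~7 is reached and the sketch succeeds, then $Z$ is estimated up to $D/5$.

Suppose that $p=q$. The set $A$ is disjoint from $H$ and contains each other element with probability at most $\alpha$. Therefore, $\E\|u\|_2^2\le\alpha m^2w\tau$ and $\E\|Y\|_2^2\le\alpha\sum_{i\notin H}(mp_i+m^2p_i^2)\le2\alpha m$. Steps~2, 6, and~7 reject with probability at most $1/20$, $2/100$, and $2/100$, respectively.

Suppose now that $\|p-q\|_1\ge\eps$. Let $d_i=\max\{p_i-q_i,0\}$ and $\delta=\sum_id_i\ge\eps/2$. First, let $\sum_{i\in H}d_i\ge\delta/2$, and write $H'=\{i\in H:d_i>0\}$. The elements with $q_i>p_i$ have total excess $\delta$, and each of them is mapped into $h(H')$ with probability at most $|H|/B\le1/1000$. With probability at least $99/100$, the excess mapped there is at most $\delta/4$. Then $h(p)$ and $h(q)$ differ by at least $\delta/4$ on the set $h(H')$, so $\|h(p)-h(q)\|_1\ge\eps/4$, and Step~2 rejects with probability at least $19/20$.

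Otherwise, $\delta'=\sum_{i\notin H}d_i\ge\eps/4$. The sum of $d_i$ over $i\notin H$ with $h(i)\in[K]$ has mean $\alpha\delta'$ and variance at most $\alpha\tau\delta'$. By (\ref{eq:alpha}), the ratio $\alpha\delta'/\tau=\Omega(wN\eps)=\Omega(wR^2)$ is large. The terms with $h(i)\in h(H)$ contribute at most $\alpha\delta'/1000$ in expectation. So with probability at least $97/100$, the sum is at least $\alpha\delta'/2$, these terms contribute at most $\alpha\delta'/4$, and $|A|\le100\alpha n$. The Cauchy--Schwarz inequality then gives
$$\|u-v\|_2^2\ge\frac{m^2(\alpha\eps/16)^2}{100\alpha n}=D,$$
and the tester accepts with probability at most $2/100$.
\end{proof}

\section{The Lower Bound}

We now prove Theorem~\ref{thm:main}(b). As in \cite{Pan}, we multiply the probabilities of light elements by $1\pm\Theta(\eps)$, which creates additional collisions. As in \cite{BFRSW,Val}, we hide them among collisions of heavier elements. The difficulty is that the encoder knows which elements are heavy. We deal with it as follows:
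\begin{itemize}
\item We put mass $\Omega(1/\log t)$ on each of many consecutive scales, so that no threshold is cheap. We then express the perturbation as a sum of weak correlations, each involving only two nearby scales.
\item The samples alone must not reveal the perturbation. For small $m$, the noise of the heaviest scale conceals it. For large $m$, we cancel it by matching moments, in the spirit of \cite{RRSS,Val}.
\end{itemize}

The first idea is captured by the next lemma. Once the decomposition is in place, its proof is the usual strong data processing argument for testing against independence; compare \cite{AC,HLPS}. We write $c\to v$ if $c$ is a child of $v$, and $\mathbb N=\{0,1,\ldots\}$.

\begin{lemma}\label{lem:tree}
Let $V$ be a finite tree with root $o$, and let $P$ and $Q$ be distributions on $V\times\mathbb N$. Suppose that for each $v\in V$, there are summable functions $g_v,b_v$ on $\mathbb N$ with $\sum_yg_v(y)=0$, $b_v>|g_v|/2$, and
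\begin{equation}\label{eq:tree}
Q(v,\cdot)-P(v,\cdot)=g_v-\sum_{c\to v}g_c,\qquad\frac{P(v,\cdot)+Q(v,\cdot)}2\ge b_v+\sum_{c\to v}b_c.
\end{equation}
Let $\chi_v=\sum_yg_v(y)^2/b_v(y)$ and $\zeta=\max_{v\ne o}\chi_v/\|b_v\|_1$. Let $M$ be an $s$-bit function of $X\in V^n$. Then the laws of $(M,Y)$ for $(X,Y)\sim P^n$ and for $(X,Y)\sim Q^n$ are within total variation distance $\sqrt{\zeta s+n\chi_o}$.
\end{lemma}

\begin{proof}
For $\theta\in\{-1,0,1\}$, we generate the pairs $(X_i,Y_i)$ independently. Each uses a uniform sign $S_i$ and an independent label $J_i$.
\begin{itemize}
\item For $v\ne o$, let $J_i=v$ with probability $2\|b_v\|_1$. Then $X_i$ is $v$ if $S_i=1$ and the parent of $v$ otherwise, and $Y_i$ has law $(b_v+\theta S_ig_v/2)/\|b_v\|_1$.
\item Let $J_i=o$ with probability $\|b_o\|_1$. Then $X_i=o$, and $Y_i$ has law $(b_o+\theta g_o/2)/\|b_o\|_1$.
\item Let $J_i=(v,y)$ with probability equal to the slack of the inequality in (\ref{eq:tree}) at $(v,y)$. Then $(X_i,Y_i)=(v,y)$.
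\end{itemize}
The pair $(X_i,Y_i)$ has law $(P+Q)/2+\theta(Q-P)/2$, which is $P$ for $\theta=-1$ and $Q$ for $\theta=1$. The summary $M$ is a function of $(J,S)$, whose law does not depend on $\theta$. For $\theta=0$ and given $J$, the $Y_i$ are independent of each other and of $M$.

We bound the Kullback--Leibler divergence, in nats, of the law of $(J,M,Y)$ for $\theta=\pm1$ from its law for $\theta=0$. By the chain rule, it is the sum over $i$ of the expected divergence of the law of $Y_i$ given $(J,M,Y_{<i})$ from the law of $Y_i$ given $J_i$ for $\theta=0$. By convexity, conditioning also on $S_{<i}$ cannot decrease a term. After that, $Y_{<i}$ can be dropped, since it is independent of $(S,Y_i)$ given $(J,S_{<i})$.

Let $e_i=\E[S_i\mid J,M,S_{<i}]$. If $J_i=v\ne o$, the conditional law of $Y_i$ is $(b_v+\theta e_ig_v/2)/\|b_v\|_1$. Its divergence is at most the $\chi^2$-divergence, which is at most $\zeta e_i^2/4$. In the same way, the event $J_i=o$ contributes at most $\chi_o/4$ to the expectation. The remaining labels contribute nothing. By Pinsker's inequality,
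$$\sum_i\E e_i^2\le2\sum_iI(S_i;M\mid J,S_{<i})=2I(S;M\mid J)\le2s.$$
The divergence is therefore at most $(\zeta s+n\chi_o)/2$. We finish by applying Pinsker's inequality for $\theta=1$ and $\theta=-1$, and the triangle inequality.
\end{proof}

\paragraph{The perturbation.}
We describe elements by their \emph{rates}, that is, by the means of their Poisson counts. Let $\pi_x$ be the probability mass function of $\Poi(x)$, and let $\delta_x$ be the unit mass at $x$. For a finitely supported signed measure $\nu$, write $\nu[f]=\sum_x\nu(x)f(x)$ and $\pi_\nu=\sum_x\nu(x)\pi_x$. We assume that $t$ is large and $\eps$ is small, and set
$$\lambda=8m/n,\qquad\kappa=2000\eps\le1/2,\qquad\lambda_\pm=(1\pm\kappa)\lambda,\qquad a=\kappa^2\lambda^2.$$
If $\lambda t^3\le1$, let $r=0$. Otherwise, let $r$ be the least positive even integer with $(2r)^r\ge t^3$, and let $z_j=(j/2r)^2$ for $j\in[r]$. In the latter case, $r$ grows with $t$ and $r\log r=O(\log t)$. The assumption $m\le n/\log^4t$ then gives
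\begin{equation}\label{eq:lambda}
\lambda\le(2r)^{-4}=z_1^2\le z_1/100.
\end{equation}

We define a signed measure $\sigma$ by a divided difference of order $r+2$:
$$\sigma[f]=\frac a4\,z_1\cdots z_r\sum_{x\in F}\frac{f(x)}{\prod_{x'\in F\setminus\{x\}}(x-x')},\qquad F=\{\lambda_-,\lambda,\lambda_+,z_1,\ldots,z_r\}.$$
By the Hermite--Genocchi formula, the sum equals $\E f^{(r+2)}(\xi)/(r+2)!$, where $\xi$ is a random point of the convex hull of $F$ whose law does not depend on $f$. In particular, $\sigma$ vanishes on affine functions. Since $\partial_x\pi_x(y)=\pi_x(y-1)-\pi_x(y)$, we have $\|\partial_x^{r+2}\pi_x\|_1\le2^{r+2}$. With the convention $0^0=1$, this gives
\begin{equation}\label{eq:residual}
\|\pi_\sigma\|_1\le\frac a4\cdot\frac{r!^2}{(2r)^{2r}}\cdot\frac{2^{r+2}}{(r+2)!}\le a(2r)^{-r}.
\end{equation}

Let $\omega(x)=\prod_j(1-x/z_j)$. Using $\prod_{l\in[r]\setminus\{j\}}(1-j^2/l^2)=(-1)^{j-1}(r-j)!(r+j)!/(2\,r!^2)$, we get
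$$\sigma(\lambda_\pm)=\frac1{8\omega(\lambda_\pm)},\qquad\sigma(z_j)=\frac{(-1)^ja}{2}\cdot\frac{z_j}{(z_j-\lambda)((z_j-\lambda)^2-a)}\cdot\frac{r!^2}{(r-j)!(r+j)!}.$$
By (\ref{eq:lambda}), on $[0,2\lambda]$ we have $|\omega'|\le\sum_j1/z_j\le7r^2$ and $1/2\le\omega\le1$. Hence
\begin{equation}\label{eq:weights}
\tfrac18\le\sigma(\lambda_\pm)\le\tfrac14,\qquad|\sigma(\lambda_+)-\sigma(\lambda_-)|=O(\kappa\lambda r^2),\qquad|\sigma(z_j)|\le a/z_j^2.
\end{equation}
The formula also shows that $|\sigma(z_j)|$ decreases with $j$.

\paragraph{The tree.}
Each node $v$ has a rate $x_v$, a weight $\phi_v\ge1$, and a signed measure $\nu_v$ of total mass zero. There are three kinds of nodes.
\begin{itemize}
\item The \emph{light leaf} has $x_v=\lambda$, $\phi_v=1$, and $\nu_v=\sum_\pm\sigma(\lambda_\pm)(\delta_{\lambda_\pm}-\delta_\lambda)$.
\item For each odd $j\in[r]$, a \emph{heavy leaf} has $x_v=z_j$, $\phi_v=r/j$, and $\nu_v=\sum_{l=j}^{j+1}\sigma(z_l)(\delta_{z_l}-\delta_\lambda)$.
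\item The \emph{spine} is a path with rates $4\lambda,8\lambda,16\lambda,\ldots$. It ends at the root $o$, whose rate is the largest such number not exceeding $\min\{1,\lambda t^3\}$. A spine node has $\phi_v=1+\min\{r^2\sqrt{x_v},\,r\}$ and $\nu_v=\sum_{c\to v}\nu_c$.
\end{itemize}
Each leaf $v$ is a child of the first spine node $v'$ such that $\nu_v$ is supported in $[0,x_{v'}/2]$. For the light leaf, this is the node of rate $4\lambda$. For a heavy leaf, such a node exists because $z_r=1/4$ and $x_o>1/2$ when $r>0$.

Since $z_{j+1}\le4z_j$, every node $v\ne o$ and its parent $v'$ satisfy $x_v\le x_{v'}\le16x_v$. The only negative atom of the measure of a leaf $v$ is at $x_v$. The measures of the leaves add up to $\nu_o=\sigma$.

The spine has at most $3\log t$ nodes. If $r>0$, then $O(\log r)$ of them have rates above $r^{-2}$. Summing geometric and harmonic series, and using (\ref{eq:lambda}), we obtain
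\begin{equation}\label{eq:sums}
\Phi:=\sum_v\phi_v=O(\log t+r\log(r+2))=O(\log t),\qquad\sum_v\frac{\phi_v}{x_v}=O\left(\frac1\lambda+\frac{r^2}{\sqrt\lambda}+r^3\right)=O\left(\frac1\lambda\right).
\end{equation}

\begin{lemma}\label{lem:g}
Let $g_v=\pi_{\nu_v}$. There is an absolute constant $C$ such that for every node $v$,
$$\sum_y\frac{g_v(y)^2}{\pi_{x_v}(y)}\le C\left(\frac{a\phi_v}{x_v}\right)^2\qquad\text{and}\qquad|g_v|\le C\,\frac{a\phi_v}{x_v^2}\,\pi_x.$$
In the second inequality, $x$ may be the rate of the parent of $v$, and if $v$ is on the spine, it may also be $x_v$.
\end{lemma}

\begin{proof}
Let $\xi_v=x_v/2$ on the spine. For a leaf, let $\xi_v$ be half the rate of its parent. Then $\nu_v$ is supported in $[0,\xi_v]$, and $\xi_v\le\min\{8x_v,1/2\}$. We claim that for every smooth $f$,
\begin{equation}\label{eq:smooth}
|\nu_v[f]|\le O(a\phi_v)\cdot\left(\frac{|f'(0)|}{\sqrt{x_v}}+\max_{[0,\xi_v]}|f''|\right).
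\end{equation}
As $\nu_v$ vanishes on constants, it suffices to consider $f(x)=x$ and functions with $f(0)=f'(0)=0$. For the light leaf, Taylor's formula at $\lambda$ and (\ref{eq:weights}) give $|\nu_v[f]|=O(ar^2|f'(\lambda)|+a\max|f''|)$.

Let $f(0)=f'(0)=0$. Then $|f'(x)|\le x\max|f''|$ and $|f(x)|\le x^2\max|f''|$. By (\ref{eq:weights}) and $r^2\lambda\le1$, every leaf has $|\nu_v[f]|=O(a\max|f''|)$. A spine node $v$ has $O(1+r\sqrt{x_v})=O(\phi_v)$ leaves below it, so (\ref{eq:smooth}) holds.

Let $f(x)=x$. The light leaf has $|\nu_v[f]|=O(ar^2)=O(a/\sqrt\lambda)$. The heavy leaf with rate $z_j$ has $|\nu_v[f]|=O(a/z_j)=O(a\phi_v/\sqrt{z_j})$. For a spine node $v$, we use $\sigma[f]=0$ and sum over the leaves that are \emph{not} below $v$. They are heavy and have $z_j>x_v/8$. Thus
$$|\nu_v[f]|\le\sum_{j:\,z_j>x_v/8}O(ar^2/j^2)=O\left(a\min\{r^2,r/\sqrt{x_v}\}\right)=O(a\phi_v/\sqrt{x_v}).$$
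This proves (\ref{eq:smooth}).

We apply it to $f(x)=\pi_x(y)$, for which $f''(x)=\pi_x(y-2)-2\pi_x(y-1)+\pi_x(y)$. If $y\le1$, then $|f'(0)|=1$ and $|f''|\le4$. If $y\ge2$, then $f'(0)=0$ and $|f''|\le(y+1)^2\xi_v^{y-2}/y!$ on $[0,\xi_v]$. Therefore,
$$|g_v(y)|=O\left(\frac{a\phi_v}{\sqrt{x_v}}\right)\quad\text{for }y\le1,\qquad|g_v(y)|=O\left(a\phi_v\frac{(y+1)^2\xi_v^{y-2}}{y!}\right)\quad\text{for }y\ge2.$$
Both inequalities of the lemma now follow from $\pi_x(y)\ge x^y/(e\cdot y!)$, which holds for $x\le1$. For the first, we use $\xi_v\le8x_v$ and the convergence of $\sum_y(y+1)^464^y/y!$. For the second, we use $\xi_v\le x/2$, $x_v\le x$, and the boundedness of $(y+1)^22^{-y}$.
\end{proof}

\paragraph{The hard distributions.}
For large constants $C_3$ and $C_4$, let
$$\rho=C_4\kappa^2\lambda\Phi,\qquad\beta_v=a\phi_v\left(\frac1{\rho x_v}+\frac1{x_v^2}\right),\qquad b_v=\frac{|g_v|}2+\beta_v\pi_{x_v}.$$
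We have $\pi_x\le e\pi_{x'}$ for $x\le x'\le1$. So by Lemma~\ref{lem:g}, we can fix $C_3\ge2$, independently of $C_4$, such that
\begin{equation}\label{eq:dom}
b_v\le C_3\beta_v\pi_x\quad\text{for every rate $x$ allowed in Lemma~\ref{lem:g}.}
\end{equation}
Give each node other than the light leaf probability $\mu_v=C_3(\beta_v+\sum_{c\to v}\beta_c)$, and give the remaining probability to the light leaf. By (\ref{eq:sums}), for large $C_4$ and small $\eps_0$,
$$\sum_{v\text{ not light}}\mu_vx_v\le17C_3\sum_v\beta_vx_v=17C_3\left(\lambda/C_4+O(\kappa^2\lambda)\right)\le\lambda/4.$$
All nodes have rate at least $\lambda$. It follows that the light leaf has $\mu_v\ge3/4$ and $\beta_v\le1/4$, and that $\sum_v\mu_vx_v\le2\lambda$. Together with (\ref{eq:weights}), this shows that every leaf satisfies
\begin{equation}\label{eq:leaf}
\mu_v\ge\beta_v+|\nu_v(x_v)|.
\end{equation}

We define $P$ and $Q$ by drawing a node $X\sim\mu$, a rate $\Lambda$, and a count $Y\sim\Poi(\Lambda)$. Under $P$, we let $\Lambda=x_X$. Under $Q$, we do the same on the spine, but if $X$ is a leaf $v$, we draw $\Lambda$ from $\delta_{x_v}+\nu_v/\mu_v$. This is a probability measure by (\ref{eq:leaf}).

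\begin{lemma}\label{lem:hard}
The distributions $P$ and $Q$ satisfy the assumptions of Lemma~\ref{lem:tree} with $\zeta=O((\log^2t)/N)$ and $n\chi_o=O((\log t)/t)$.
\end{lemma}

\begin{proof}
The difference $Q(v,\cdot)-P(v,\cdot)$ is $g_v$ at a leaf and zero on the spine, which is the equality in (\ref{eq:tree}). On the spine, the inequality in (\ref{eq:tree}) follows from (\ref{eq:dom}). At a leaf, (\ref{eq:leaf}) gives
$$\frac{P(v,\cdot)+Q(v,\cdot)}2=\min\{P(v,\cdot),Q(v,\cdot)\}+\frac{|g_v|}2\ge\beta_v\pi_{x_v}+\frac{|g_v|}2=b_v.$$
By Lemma~\ref{lem:g} and (\ref{eq:sums}),
$$\frac{\chi_v}{\|b_v\|_1}\le C\left(\frac{a\phi_v}{\beta_vx_v}\right)^2\le C\rho^2=O\left(\frac{\eps^4m^2\log^2t}{n^2}\right),$$
which is the bound on $\zeta$.

At the root, Lemma~\ref{lem:g} gives $|g_o|/b_o\le C\rho/x_o$, so $\chi_o\le C\rho\|\pi_\sigma\|_1/x_o$. If $r=0$, then $x_o>\lambda t^3/2$. Otherwise, $x_o>1/2$ and $(2r)^r\ge t^3$. In both cases, (\ref{eq:residual}) implies $\|\pi_\sigma\|_1/x_o\le2a/(\lambda t^3)$. Since $n\kappa^4\lambda^2=O(t^2)$, we get $n\chi_o=O(n\kappa^4\lambda^2\Phi/t^3)=O((\log t)/t)$.
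\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Draw $n$ independent triples $(X_i,\Lambda_i,Y_i)$, all under $P$ or all under $Q$. Let $T=\sum_ix_{X_i}$ and $T'=\sum_i\Lambda_i$, and set $p_i=x_{X_i}/T$ and $q_i=\Lambda_i/T'$. Under $P$, we have $p=q$.

Under $Q$, Markov's inequality gives $T\le200\lambda n$ with probability at least $99/100$. By (\ref{eq:weights}) and the Chernoff bound, with probability at least $99/100$, for each of the two signs there are at least $n/10$ indices with $x_{X_i}=\lambda$ and $\Lambda_i=\lambda_\pm$. If $T'\le T$, each such index with $\Lambda_i=\lambda_+$ has $q_i-p_i\ge\kappa\lambda/T$. If $T'\ge T$, each such index with $\Lambda_i=\lambda_-$ has $p_i-q_i\ge\kappa\lambda/T$. So with probability at least $98/100$, we have $\|p-q\|_1\ge\kappa/2000=\eps$.

Consider an encoder and a tester that use $s$ bits. We run the encoder on $p$, which is a function of $X$. We list $Y_i$ copies of each $i$ in a uniformly random order, and give the first $m$ entries to the tester. Given the rates and the length of the list, its entries are independent samples from $q$. The length is Poisson with mean $T'\ge\lambda n/2=4m$, so the list is too short with probability at most $1/100$. In that case we reject.

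The acceptance probabilities under $P$ and $Q$ differ by more than $1/4$. This remains true for some fixed value of the coins of the two algorithms, and then the summary is an $s$-bit function of $X$. Lemma~\ref{lem:tree} gives $\zeta s+n\chi_o\ge1/16$. By Lemma~\ref{lem:hard}, $n\chi_o\le1/32$ for large $t$, and therefore $s\ge1/(32\zeta)=\Omega(N/\log^2t)$.
\end{proof}

\newcommand{\etalchar}[1]{$^{#1}$}
\end{document}
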